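\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\bar}{\overline}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dz}{\operatorname{dz}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
Approaching the Optimal Disturbance Gain in Discrete-Time Adaptive Control of a Class of Nonlinear Systems Using High-Order Tuners
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

This paper studies model-reference adaptive control of discrete-time plants with measured state, a known input matrix, matched unknown parameters, and known nonlinearities of at most linear growth. For Lipschitz nonlinearities and no disturbance, Fisher and Annaswamy proved that a high-order tuner drives the tracking error to zero. We admit disturbances, measured in the maximum norm in coordinates that include the input channels. First, we show that a vanishing disturbance can destabilize their controller. Second, for every $G$ above a constant $G_*$, we construct a controller whose steady-state tracking error is at most $G$ times the steady-state size of the disturbance. It needs no excitation and no prior bound on the parameters or the disturbance. It uses a bank of high-order tuners whose size tends to infinity, as slowly as desired. Third, we prove that no deterministic causal controller achieves a gain below $G_*$. The constant $G_*$ is the optimal peak gain of the known plant when the matched part of the first disturbance sample is doubled. For single-input plants of order $n$ in companion form with matched disturbances, $G_* = \sqrt{n+3}$, compared with $\sqrt{n}$ when the parameters are known.

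\end{abstract}

\section{INTRODUCTION} \label{sec:introduction}

An adaptive controller must identify a plant and steer it using the same data. When the model structure is exact, it can drive the tracking error $e_k$ to zero without any excitation \cite{Goodwin}. When a disturbance $w_k$ is present, the natural counterpart of this guarantee is
\begin{equation} \label{eqn:goal}
    \limsup_{k \to \infty} \|e_k\| \leq G \limsup_{k \to \infty} |w_k|,
\end{equation}
with a gain $G$ that does not depend on the unknown parameters or on the reference. Here $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ is the maximum norm. The obstacle to \eqref{eqn:goal} is that a small disturbance can move the estimates in unexcited directions until the error bursts \cite{Egardt,Anderson,Tsakalis}.

The classical remedies are of two kinds. The first confines the estimates. For linear plants with parameters in a known compact convex set, for example, a projection algorithm gives exponential stability and a bounded noise gain \cite{Miller}. Confinement alone does not prevent bursts \cite{Tsakalis}. The second remedy stops adaptation inside a dead zone \cite{Egardt,Peterson}, whose width is either a known disturbance bound or is increased online \cite{Feng}. The error bound is then set by the final width, however small the disturbance later becomes.

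For a known plant, the least possible gain is the subject of $\ell^1$-optimal control and can be described by controlled invariant sets \cite{Blanchini,Shamma}. The adaptive results closest to ours are those of Sokolov \cite{Sokolov85,Sokolov01}, who approaches known-plant $\ell^1$ performance for linear plants by set-membership estimation. His bounds are expressed through a bound on the disturbance over the whole run. They do not require, as \eqref{eqn:goal} does, that the error return to zero after a disturbance has passed.

High-order tuners originate with Morse \cite{Morse}. The discrete-time version used here was introduced in \cite{Gaudio}, extended to smooth convex losses in \cite{Moreu}, and studied under noise in \cite{McDonald,Scitech}. Fisher and Annaswamy \cite[Theorem 2]{FA} proved that it yields $e_k \to 0$ for undisturbed plants with matched parameters and known Lipschitz nonlinearities. More recently, Boveiri and Mohajerin Esfahani \cite{Boveiri} obtained tracking and regret bounds by mirror descent under linear growth, with an extension to stochastic noise. Li \cite{Li} proved time-averaged optimality under martingale noise for nonlinear parameterizations over a known compact set. These guarantees are of a different kind from the pointwise worst-case bound \eqref{eqn:goal}.

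Our main contribution is to strengthen the conclusion of \cite[Theorem 2]{FA} to \eqref{eqn:goal}, with a modified controller, and to determine the infimum $G_*$ of the gains that deterministic causal controllers can achieve. We keep the measured state, known input matrix, and matching condition of \cite{FA}. The disturbance is measured in coordinates that include the input channels. For each $G > G_*$, a slowly growing bank of high-order tuners achieves \eqref{eqn:goal} for every plant and every pair of tuner gains admitted in \cite{FA}. The same controller tolerates unmodeled dynamics of peak gain up to $1/G$. For one admissible nonlinearity, we show that the limiting margin $1/G_*$ is also optimal among deterministic controllers that regain exact tracking after a transient disturbance.

We know of no earlier exact determination of this gain. Several ingredients are borrowed: the Lyapunov function from \cite{Gaudio,FA}, the growing dead zone from \cite{Feng}, the invariant-set recursion from \cite{Bertsekas,Shamma}, and scaled invariant sets from tube control \cite{Rakovic}. Comparing estimators across a geometric scale of tolerances is in the spirit of Lepskii's method \cite{Lepskii}, and the search for an exact limit over all feedback laws follows Xie and Guo \cite{XieGuo}. The new step is a rule for combining the tuners under which each unit of growth in the estimated disturbance level costs at most two units of prediction error. Convexity then reduces the entire cost of adaptation to one doubled disturbance sample, and we show that this cost is unavoidable.

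Section \ref{sec:problem} describes the plant and defines $G_*$. Section \ref{sec:single} analyzes one tuner and shows why the controller of \cite{FA} has to be modified. Section \ref{sec:bank} contains the new controller and the main theorem. Section \ref{sec:optimality} gives the matching lower bounds and examples, and Section \ref{sec:conclusion} lists the questions left open. Proofs are collected in the Appendix.

\section{PROBLEM SETTING} \label{sec:problem}

We add a disturbance to the plant of \cite{FA}:
\begin{equation} \label{eqn:plant}
    x_{p(k+1)} = A_px_{pk} + B\Big(\sum_{i=1}^p a_if_i(x_{pk}) + u_k\Big) + Dw_k.
\end{equation}
The state $x_{pk} \in \R^n$ is measured, $u_k \in \R^m$ is the input, and $A_p \in \R^{n \times n}$ and $a_i \in \R^m$ are unknown. The disturbance matrix has the form $D = [B, E] \in \R^{n \times q}$ with $m \leq q \leq n$. Accordingly, $w_k = (w_k', w_k'')$ has a matched part $w_k' \in \R^m$ and an unmatched part $w_k'' \in \R^{q-m}$. If $q = m$, the terms in $E$ and $w_k''$ are absent. If $q = n$, every additive disturbance has this form.

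\begin{assumption} \label{asn:plant}
    The following hold:
    \begin{enumerate}
        \item $D$ is known and has linearly independent columns;
        \item the functions $f_i : \R^n \to \R$ are known, and $|f_i(x)| \leq C_f(1 + \|x\|)$ for some constant $C_f$.
    \end{enumerate}
\end{assumption}

The desired state is generated by
\begin{equation} \label{eqn:reference}
    x_{m(k+1)} = A_mx_{mk} + Br_k,
\end{equation}
where $r_k$ is bounded. The tracking error is $e_k = x_{pk} - x_{mk}$.

\begin{assumption} \label{asn:matching}
    $A_m$ is Schur-stable, and $A_m = A_p + BK_*$ for some unknown $K_*$.
\end{assumption}

Every plant of \cite{FA} satisfies these assumptions with $D = B$. We use neither controllability nor continuity of the $f_i$.

\subsection{An Algebraic Error Model with Disturbances}

Let $\Theta_* = [K_*, a_1, \dots, a_p]$ and
\begin{equation*}
    \phi_k = [x_{pk}^\top, -f_1(x_{pk}), \dots, -f_p(x_{pk})]^\top.
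\end{equation*}
Following \cite{Kudva,FA}, we invert the input map. At time $k+1$ the controller can compute
\begin{equation} \label{eqn:measurement}
    \begin{bmatrix} -y_k \\ w_k'' \end{bmatrix} = (D^\top D)^{-1}D^\top(x_{p(k+1)} - A_mx_{pk} - Bu_k),
\end{equation}
where, by \eqref{eqn:plant},
\begin{equation} \label{eqn:regression}
    y_k = \Theta_*\phi_k - w_k'.
\end{equation}
We use inputs $u_k = r_k + c_k + v_k$, in which $c_k$ is a prediction of $y_k$ and $v_k$ is an error feedback. With the prediction error $\varepsilon_{k+1} = c_k - y_k$, we have
\begin{equation} \label{eqn:error}
    e_{k+1} = A_me_k + Bv_k + B\varepsilon_{k+1} + Ew_k''.
\end{equation}

\subsection{Preliminaries}

Let $W = \{w \in \R^q : |w| \leq 1\}$. We call a nonempty compact convex set $\K \subset \R^n$ \emph{invariant} if there is a map $\pi : \K \to \R^m$ such that
\begin{equation} \label{eqn:invariant}
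    A_ms + B\pi(s) + DW \subset \K \quad \text{for all } s \in \K.
\end{equation}
Any such $\pi$ is bounded, since $B$ has independent columns. Write $\rad \K = \max_{s \in \K}\|s\|$ and $\Lambda = \operatorname{diag}(2I_m, I_{q-m})$, and define
\begin{align}
    G_0 &= \inf\{\rad \K : \K \text{ invariant},\ \K \supset DW\}, \label{eqn:G0} \\
    G_* &= \inf\{\rad \K : \K \text{ invariant},\ \K \supset D\Lambda W\}. \label{eqn:Gstar}
\end{align}
Both constants depend only on $(A_m, B, E)$. They describe the known linear system
\begin{equation} \label{eqn:game}
    e_{k+1} = A_me_k + Bv_k + Dw_k, \quad w_k \in W.
\end{equation}
The constant $G_0$ is the least worst-case peak of $\|e_k\|$ from $e_0 = 0$ \cite{Shamma}. The constant $G_*$ is the same quantity when the first sample $w_0$ ranges over $\Lambda W$ instead of $W$.

\begin{lemma} \label{lem:game}
    We have $0 < G_0 \leq G_* \leq 2G_0 < \infty$. Moreover, for each $G > 0$ there is an open set $\mathcal{O}_G \subset \R^n$ such that:
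    \begin{enumerate}
        \item from any point of $\mathcal{O}_G$, a disturbance in \eqref{eqn:game} that is chosen after $v_k$ can force $\|e_k\| > G$ in finitely many steps;
        \item if $G < G_*$, then $D\Lambda\omega \in \mathcal{O}_G$ for some $\omega$ with $|\omega| < 1$;
        \item if $G < G_0$, then $\mathcal{O}_G = \R^n$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    This is shown in Appendix \ref{app:game}.
\end{proof}

For $\delta \geq 0$, let $\sat_\delta$ clip each coordinate of a vector to $[-\delta, \delta]$, and let $\dz_\delta(z) = z - \sat_\delta(z)$. We write $\ell^t$ for the space of sequences whose norms have summable $t$-th powers.

\section{A SINGLE TUNER UNDER DISTURBANCES} \label{sec:single}

Fix $\mu > 0$ and let $N_k = \max\{\mu, \|\phi_k\|^2\}$. For a dead-zone width $\delta_k \geq 0$, consider the normalized loss
\begin{equation*}
    \bar{f}_k(\Theta) = \frac{\|\dz_{\delta_k}(\Theta\phi_k - y_k)\|^2}{2N_k},
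\end{equation*}
whose gradient is $\dz_{\delta_k}(\Theta\phi_k - y_k)\phi_k^\top/N_k$. The high-order tuner for this loss is
\begin{align}
    \bar{\Theta}_k &= \hat{\Theta}_k - \gamma\beta\nabla\bar{f}_k(\hat{\Theta}_k), \label{eqn:ht1} \\
    \hat{\Theta}_{k+1} &= \bar{\Theta}_k - \beta(\bar{\Theta}_k - \hat{\Xi}_k), \label{eqn:ht2} \\
    \hat{\Xi}_{k+1} &= \hat{\Xi}_k - \gamma\nabla\bar{f}_k(\hat{\Theta}_{k+1}), \label{eqn:ht3}
\end{align}
with $\hat{\Xi}_0 = \hat{\Theta}_0$. We call
\begin{equation} \label{eqn:excess}
    d_k = \dz_{\delta_k}(\hat{\Theta}_k\phi_k - y_k)
\end{equation}
its \emph{excess error}. The controller of \cite{FA} is the case $D = B$, $\delta_k = 0$, $c_k = \hat{\Theta}_k\phi_k$, $v_k = 0$.

Throughout, the gains satisfy
\begin{equation} \label{eqn:gains}
\begin{gathered}
    0 < \beta < 2, \quad 0 < \gamma < 1, \\
    \gamma(2 - 3\beta)^2 < 2(1 - \gamma)\beta(2 - \beta).
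\end{gathered}
\end{equation}
The hypotheses of \cite[Theorem 2]{FA} are $\beta, \gamma > 0$, $(1 + \gamma^2)\beta < 2$, and
\begin{equation*}
    \gamma(2 - 3\beta)^2 < 2(1 - \gamma)\beta\big(2 - (1 + \gamma^2)\beta\big).
\end{equation*}
They imply \eqref{eqn:gains}.

\subsection{Stability and Instability of a Single Tuner}

We begin by extending the Lyapunov inequality of \cite[Proposition 3]{FA} to dead zones and disturbances.

\begin{proposition} \label{pro:lyapunov}
    Let \eqref{eqn:gains} hold, and let
    \begin{equation*}
        V_k = \|\hat{\Xi}_k - \Theta_*\|_F^2 + \|\hat{\Theta}_k - \hat{\Xi}_k\|_F^2.
    \end{equation*}
    There are $\kappa_1, \kappa_2 > 0$, depending only on $(\gamma, \beta)$, such that \eqref{eqn:regression} and \eqref{eqn:ht1}--\eqref{eqn:excess} imply
    \begin{equation} \label{eqn:increment}
        V_{k+1} - V_k \leq -\kappa_1\frac{\|d_k\|^2}{N_k} + \kappa_2\frac{\|\dz_{\delta_k}(w_k')\|^2}{N_k}
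    \end{equation}
    for all regressors, disturbances, and widths $\delta_k \geq 0$.
\end{proposition}
\begin{proof}
    The calculation is in Appendix \ref{app:lyapunov}.
\end{proof}

Thus $\sum_k \|d_k\|^2/N_k < \infty$ whenever the width eventually dominates the disturbance. With zero width, the last term of \eqref{eqn:increment} can accumulate, and the loop can become unstable.

\begin{theorem} \label{thm:failure}
    Let $\mu > 0$ and let \eqref{eqn:gains} hold. Apply the controller of \cite{FA} to the scalar plant $x_{p(k+1)} = u_k + w_k$, with $A_m = 0$, $p = 0$, $r_k = 0$, and zero initial states and estimates. There is a disturbance that belongs to $\ell^t$ for every $t > 2$, and hence tends to zero, for which $\limsup_{k \to \infty}\|e_k\| = \infty$.
\end{theorem}
\begin{proof}
    The disturbance is constructed in Appendix \ref{app:failure}.
\end{proof}

\begin{remark}
    The mechanism, a slow drift followed by a burst, is known for gradient laws \cite{Egardt,Anderson}. Theorem \ref{thm:failure} confirms that momentum does not remove it. No sharper analysis of the controller of \cite{FA} can therefore give \eqref{eqn:goal}.
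\end{remark}

\section{ADAPTIVE CONTROL WITH A BANK OF HIGH-ORDER TUNERS} \label{sec:bank}

Fix $G > G_*$. Choose an invariant set $\K \supset D\Lambda W$ with $\rad \K < G$, together with a map $\pi$ as in \eqref{eqn:invariant}. Then choose $\lambda, \rho \in (0,1)$ so close to $1$ that
\begin{equation} \label{eqn:design}
    H := \Big(1 + (1 - \lambda)\sum_{j=1}^\infty\|A_m^j\|\Big)\rad \K \leq \rho G.
\end{equation}
Finally, choose any nondecreasing sequence of nonnegative integers $I_k \to \infty$.

At time $k$, Algorithm \ref{alg:controller} runs the tuners $i = 0, \dots, I_k$, whose variables carry the superscript $i$. Each starts from $\hat{\Theta}^i = \hat{\Xi}^i = \hat{\Theta}_0$ when it is first used. Their widths decrease geometrically in $i$, and the widest one grows until tuner $0$ explains the data. The scalar $\tau_k$ is a slowly fading estimate of the disturbance level. The vector $s_k$ is the part of $e_k$ that is actively regulated.

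\begin{algorithm}[t]
  \caption{Adaptive Control with a Bank of Tuners}
  \label{alg:controller}
  \begin{algorithmic}[1]
    \STATE \textbf{Input:} $G$, $\pi$, $\lambda$, $\rho$, $\{I_k\}$, $\mu$, $\gamma$, $\beta$, $\hat{\Theta}_0$
    \STATE Set $s_0 = 0$, $\tau_0 = 0$, $\eta_0 = 1$
    \FOR{$k = 0, 1, 2, \ldots$}
    \STATE $X_k = \max_{j \leq k}\|x_{pj}\|$
    \STATE $\delta_k^i = \rho^i(\eta_k + X_k/G)$ for $0 \leq i \leq I_k$
    \STATE $b_k^i = \max\{\delta_k^i, \tau_k\}$ for $0 \leq i \leq I_k$
    \STATE $c_k^0 = \hat{\Theta}_k^0\phi_k$
    \FOR{$i = 1, \ldots, I_k$}
    \STATE $c_k^i = c_k^{i-1} + \sat_{b_k^{i-1} - b_k^i}(\hat{\Theta}_k^i\phi_k - c_k^{i-1})$
    \ENDFOR
    \STATE $c_k = c_k^{I_k}$
    \STATE $v_k = \tau_k\pi(s_k/\tau_k)$ if $\tau_k > 0$, else $v_k = 0$
    \STATE \textbf{Apply} $u_k = r_k + c_k + v_k$
    \STATE \textbf{Compute} $y_k$ and $w_k''$ from \eqref{eqn:measurement}, and $\varepsilon_{k+1} = c_k - y_k$
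    \STATE $\bar{\tau}_k = \max\{\tau_k,\ \tfrac12(\tau_k + |\varepsilon_{k+1}|),\ |w_k''|\}$
    \STATE $\bar{s}_k = A_ms_k + Bv_k + B\varepsilon_{k+1} + Ew_k''$
    \STATE $\tau_{k+1} = \lambda\bar{\tau}_k$ and $s_{k+1} = \lambda\bar{s}_k$
    \STATE $\eta_{k+1} = \eta_k + \|d_k^0\|^2/N_k$
    \STATE \textbf{Update} each tuner $i \leq I_k$ by \eqref{eqn:ht1}--\eqref{eqn:ht3} with width $\delta_k^i$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\subsection{Stability and Gain of the Closed Loop}

Two properties of the algorithm hold for arbitrary disturbances. The first bounds the prediction error in terms of any initial segment of the bank, however badly the narrower tuners behave.

\begin{proposition} \label{pro:prediction}
    Let $F_k^i = \max_{l \leq i}|d_k^l|$. For all $k$ and $0 \leq i \leq I_k$,
    \begin{equation} \label{eqn:prediction}
        |\varepsilon_{k+1}| \leq 2\max\{\delta_k^i, \tau_k\} - \tau_k + F_k^i,
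    \end{equation}
    and consequently
    \begin{equation} \label{eqn:level}
        \bar{\tau}_k \leq \max\{\tau_k, \delta_k^i, |w_k|\} + \tfrac12F_k^i.
    \end{equation}
\end{proposition}
\begin{proof}
    This is shown in Appendix \ref{app:prediction}.
\end{proof}

The second property bounds the tracking error in terms of the level. It is here that the doubled set $D\Lambda W$ is used.

\begin{proposition} \label{pro:tube}
    For all $k$, we have $s_k \in \tau_k\K$, so that $v_k$ is well defined, and $\bar{s}_k \in \bar{\tau}_k\K$. Moreover,
    \begin{equation} \label{eqn:tube}
        e_{k+1} = A_m^{k+1}e_0 + \bar{s}_k + (1 - \lambda)\sum_{j=1}^k A_m^j\bar{s}_{k-j}.
    \end{equation}
\end{proposition}
\begin{proof}
    This is shown in Appendix \ref{app:tube}.
\end{proof}

Together with Proposition \ref{pro:lyapunov}, these facts give our main result.

\begin{theorem} \label{thm:main}
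    Let Assumptions \ref{asn:plant} and \ref{asn:matching} hold, let $G > G_*$, and apply Algorithm \ref{alg:controller} with $\mu > 0$ and with \eqref{eqn:gains} and \eqref{eqn:design} satisfied. Suppose that, for some unknown constant $w_{\max} \geq 0$,
    \begin{equation} \label{eqn:disturbance}
        |w_k| \leq w_{\max} + \frac{1}{G}\max_{j \leq k}\|x_{pj}\| \quad \text{for all } k.
    \end{equation}
    Then, for all initial conditions and all bounded references:
    \begin{enumerate}
        \item $x_{pk}$, $u_k$, and $w_k$ are bounded;
        \item $\displaystyle\limsup_{k \to \infty}\|e_k\| \leq G\limsup_{k \to \infty}|w_k|$;
        \item if $I_k$ is chosen so that $\rho^{I_k} \leq (k+1)^{-1/2}$, then $w \in \ell^t$ implies $e \in \ell^t$, for every $t \in (2, \infty)$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    The argument is in Appendix \ref{app:main}.
\end{proof}

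\begin{remark}
    For $w_k \equiv 0$, part 2 is the conclusion of \cite[Theorem 2]{FA}, and \eqref{eqn:increment} bounds all estimates uniformly in $i$ and $k$. Part 2 also gives $e_k \to 0$ under every vanishing disturbance. Condition \eqref{eqn:disturbance} includes all bounded disturbances. When $q = n$, it also includes an unknown unmatched term $g(x_{pk})$ in \eqref{eqn:plant} with $|D^{-1}g(x)| \leq w_{\max} + \|x\|/G$.
\end{remark}

\begin{remark} \label{rem:size}
    The bank may grow arbitrarily slowly in parts 1 and 2, and $O(\log k)$ tuners suffice in part 3. If $I_k$ is fixed at $I$, the same proof gives part 1 and
    \begin{equation*}
        \limsup_{k \to \infty}\|e_k\| \leq G\max\Big\{\limsup_{k \to \infty}|w_k|,\ \rho^{I+1}\lim_{k \to \infty}\delta_k^0\Big\}.
    \end{equation*}
    We do not claim that a tuner whose width is below the disturbance level has bounded estimates. By Proposition \ref{pro:prediction}, Theorem \ref{thm:main} does not require this.
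\end{remark}

\section{OPTIMALITY RESULTS} \label{sec:optimality}

\subsection{Lower Bounds for Arbitrary Controllers}

In this section a \emph{controller} is any deterministic rule that computes $u_k$ from $x_{p0}, \dots, x_{pk}$. It may use $A_m$, $D$, the $f_i$, and the entire reference trajectory, and its memory is unrestricted.

We say that a controller \emph{recovers} if $e_k \to 0$ whenever only finitely many $w_k$ are nonzero, for all $A_p$ and $a_i$ allowed by Assumption \ref{asn:matching}, all initial conditions, and all bounded references. Any controller that satisfies \eqref{eqn:goal} on this class with a finite gain recovers.

\begin{theorem} \label{thm:lower}
    Fix a Schur-stable $A_m$, and fix $D$ and the $f_i$ as in Assumption \ref{asn:plant}. Let $0 < G < G_*$, and let a controller that recovers be applied to the plant with $A_p = A_m$ and all $a_i = 0$.
    \begin{enumerate}
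        \item There are initial conditions, a constant reference, and a disturbance with $|w_k| \leq 1$ such that $\limsup_{k \to \infty}\|e_k\| > G$.
        \item If $f_1(x) = \min\{1, \|x\|\}$, there are initial conditions, a constant reference, and a disturbance satisfying \eqref{eqn:disturbance} with $w_{\max} = 0$ such that $x_{pk}$ is unbounded.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Both disturbances are constructed in Appendix \ref{app:lower}.
\end{proof}

By Theorems \ref{thm:main} and \ref{thm:lower}, the infimum of the gains achievable in \eqref{eqn:goal} is exactly $G_*$. This holds for every admissible list of nonlinearities, including the empty one.

\begin{remark}
    If $\Theta_*$ is known, the infimum for bounded disturbances is $G_0$. Parts 1 and 3 of Lemma \ref{lem:game} exclude smaller gains. For larger gains, take $c_k = \Theta_*\phi_k$, $\bar{\tau}_k = \max\{\tau_k, |w_k|\}$, and an invariant $\K \supset DW$. The proof of Proposition \ref{pro:tube} then applies with $\Lambda = I_q$, and $\limsup\bar{\tau}_k \leq \limsup|w_k|$. The ratio $G_*/G_0 \in [1,2]$ is therefore the exact price of not knowing the parameters.
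\end{remark}

\subsection{Examples and Discussion}

Linear error feedback gives explicit invariant sets. If $A_e = A_m + BK_e$ is Schur-stable, let
\begin{equation} \label{eqn:linear}
    S_i = A_e^iD\Lambda W + \sum_{j=0}^{i-1}A_e^jDW, \quad i \geq 0.
\end{equation}
These sets are uniformly bounded and satisfy $A_eS_i + DW = S_{i+1}$. The closed convex hull of their union is therefore invariant with $\pi(s) = K_es$, and it contains $D\Lambda W$. With this choice, Algorithm \ref{alg:controller} uses $v_k = K_es_k$ and achieves any gain above $\sup_i \rad S_i$. In two basic cases this is optimal.

\begin{proposition} \label{pro:examples}
    If $m = n$, then $G_0 = \rad(BW)$ and $G_* = 2G_0$. If $m = 1$, $D = B = [0, \dots, 0, 1]^\top$, and $A_m$ is in companion form, meaning that $(A_ms)_i = s_{i+1}$ for $i < n$, then
    \begin{equation*}
        G_0 = \sqrt{n}, \qquad G_* = \sqrt{n+3}.
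    \end{equation*}
\end{proposition}
\begin{proof}
    Both cases are computed in Appendix \ref{app:examples}.
\end{proof}

Adaptation thus doubles the optimal gain of a fully actuated plant. For companion plants it costs only the factor $\sqrt{1 + 3/n}$, regardless of the number and size of the unknown parameters.

\section{CONCLUSIONS AND FUTURE WORKS} \label{sec:conclusion}

We have extended the tracking theorem of \cite{FA} to plants with disturbances and unmodeled dynamics, without adding prior bounds or excitation. Under Assumptions \ref{asn:plant} and \ref{asn:matching}, a growing bank of high-order tuners achieves every asymptotic gain above $G_*$, and no deterministic causal controller achieves a gain below it.

Three questions remain open. We have not decided whether $G_*$ itself is always attained. We do not know whether a continuous controller of fixed dimension can achieve \eqref{eqn:goal}. Finally, Proposition \ref{pro:prediction} works one coordinate at a time, so the exact gain for other disturbance norms with $q \geq 2$ requires a different argument.

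\appendix

The proofs appear in the order of the statements. Lemma \ref{lem:game} uses the standard recursion of \cite{Bertsekas}, which we reproduce so that the paper is self-contained.

\subsection{Proof of Lemma \ref{lem:game}} \label{app:game}

The compact convex set $\sum_{j \geq 0}A_m^jDW$ contains $DW$ and is invariant with $\pi = 0$, so $G_0 < \infty$. Also $G_0 \geq \rad(DW) > 0$. If $\K$ is invariant, then so is $2\K$, with the map $s \mapsto 2\pi(s/2)$. Since $DW \subset D\Lambda W \subset 2DW$, we obtain $G_0 \leq G_* \leq 2G_0$.

Let $\K_0 = \{s : \|s\| \leq G\}$, and let $\K_{j+1}$ consist of those $s \in \K_0$ for which some $v$ satisfies
\begin{equation*}
    A_ms + Bv + DW \subset \K_j.
\end{equation*}
Every such $v$ obeys $\|Bv\| \leq (1 + \|A_m\|)G$, and so lies in a fixed compact set. By induction, the sets $\K_j$ are decreasing, compact, convex, and symmetric about the origin. They may be empty.

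Let $\K_\infty = \bigcap_j\K_j$. For $s \in \K_\infty$, a limit point of the corresponding vectors $v$ works for every $j$. Hence $\K_\infty$ is either empty or invariant. We set $\mathcal{O}_G = \R^n \setminus \K_\infty$.

Every point of $\mathcal{O}_G$ lies outside some $\K_j$. If $e_k \in \K_0 \setminus \K_{j+1}$, then for each $v_k$ some $w_k \in W$ gives $e_{k+1} \notin \K_j$. Repeating this step leads out of $\K_0$, which proves part 1.

If $G < G_*$, the closed set $\K_\infty$ does not contain $D\Lambda W$. It therefore omits $D\Lambda\omega$ for some interior point $\omega$ of $W$. This is part 2.

If $\K_\infty$ is nonempty, it contains $0$, and hence contains $Bv + DW$ for some $v$. By symmetry it contains $-Bv + DW$, and by convexity it contains $DW$. Then $G_0 \leq G$, which proves part 3.

\subsection{Proof of Proposition \ref{pro:lyapunov}} \label{app:lyapunov}

Fix $k$, and put $\psi = \phi_k/\sqrt{N_k}$ and $\sigma = \|\psi\|^2 \leq 1$. Define
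\begin{gather*}
    g_1 = \frac{d_k}{\sqrt{N_k}}, \qquad g_2 = \frac{\dz_{\delta_k}(\hat{\Theta}_{k+1}\phi_k - y_k)}{\sqrt{N_k}}, \\
    h = g_1 - g_2, \qquad \nu = \frac{\|\dz_{\delta_k}(w_k')\|}{\sqrt{N_k}}.
\end{gather*}
The gradients in \eqref{eqn:ht1} and \eqref{eqn:ht3} are $g_1\psi^\top$ and $g_2\psi^\top$. With $Y = \bar{\Theta}_k - \hat{\Xi}_k$ and $\tilde{\Theta}_{k+1} = \hat{\Theta}_{k+1} - \Theta_*$, the updates give
\begin{align*}
    \hat{\Theta}_k - \hat{\Xi}_k &= Y + \gamma\beta g_1\psi^\top, \\
    \hat{\Theta}_{k+1} - \hat{\Xi}_{k+1} &= (1 - \beta)Y + \gamma g_2\psi^\top, \\
    \hat{\Xi}_k - \Theta_* &= \tilde{\Theta}_{k+1} - (1 - \beta)Y.
\end{align*}
Writing $z = Y\psi$ and expanding the squares, we find
\begin{align}
    V_{k+1} - V_k ={}& -2\gamma g_2^\top\tilde{\Theta}_{k+1}\psi + 2\gamma^2\sigma\|g_2\|^2 \nonumber \\
    &+ 2\gamma(2 - 3\beta)z^\top g_2 - \beta(2 - \beta)\|Y\|_F^2 \nonumber \\
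    &- 2\gamma\beta z^\top h - \gamma^2\beta^2\sigma\|g_1\|^2. \label{eqn:expansion}
\end{align}

We use two properties of the dead zone. First, a scalar $a$ satisfies $a\dz_\delta(a) = \dz_\delta(a)^2 + \delta|\dz_\delta(a)|$. Apply this to each coordinate of $\hat{\Theta}_{k+1}\phi_k - y_k = \tilde{\Theta}_{k+1}\phi_k + w_k'$. Summing over the coordinates and using the Cauchy--Schwarz inequality gives
\begin{equation} \label{eqn:sector}
    g_2^\top\tilde{\Theta}_{k+1}\psi \geq \|g_2\|^2 - \nu\|g_2\|.
\end{equation}
Second, $\dz_\delta$ is nondecreasing and $1$-Lipschitz in each coordinate. Since $(\hat{\Theta}_k - \hat{\Theta}_{k+1})\psi = \beta z + \gamma\beta\sigma g_1$, it follows that
\begin{equation} \label{eqn:firm}
    h^\top(\beta z + \gamma\beta\sigma g_1) \geq \|h\|^2.
\end{equation}
Completing the square in \eqref{eqn:firm} yields $\beta z^\top h \geq -\frac14\gamma^2\beta^2\sigma^2\|g_1\|^2$. Because $\gamma\sigma \leq 1$, the last line of \eqref{eqn:expansion} is then at most $-\frac12\gamma^2\beta^2\sigma\|g_1\|^2$.

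Using also \eqref{eqn:sector} and $\|Y\|_F \geq \|z\|$, we obtain
\begin{equation*}
    V_{k+1} - V_k \leq -Q - \tfrac12\gamma^2\beta^2\sigma\|g_1\|^2 + 2\gamma\nu\|g_2\|,
\end{equation*}
where
\begin{align*}
    Q ={}& 2\gamma(1 - \gamma)\|g_2\|^2 - 2\gamma(2 - 3\beta)z^\top g_2 \\
    &+ \beta(2 - \beta)\|z\|^2.
\end{align*}
Condition \eqref{eqn:gains} says that $Q$ is positive definite in $(g_2, z)$. By Young's inequality, there are $\kappa, \kappa_2 > 0$, depending only on the gains, such that
\begin{equation*}
    V_{k+1} - V_k \leq -\kappa\big(\|g_2\|^2 + \|z\|^2 + \sigma\|g_1\|^2\big) + \kappa_2\nu^2.
\end{equation*}
Finally, \eqref{eqn:firm} implies $\|g_1\| \leq \|g_2\| + \beta\|z\| + \gamma\beta\sigma\|g_1\|$. Since $\sigma^2 \leq \sigma$,
\begin{equation*}
    \|g_1\|^2 \leq (1 + \beta^2 + \gamma^2\beta^2)\big(\|g_2\|^2 + \|z\|^2 + \sigma\|g_1\|^2\big).
\end{equation*}
This proves \eqref{eqn:increment} with $\kappa_1 = \kappa/(1 + \beta^2 + \gamma^2\beta^2)$.

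\subsection{Proof of Theorem \ref{thm:failure}} \label{app:failure}

Here $\Theta_* = 0$. Write $x_k = x_{pk} = e_k$, $\theta_k = \hat{\Theta}_k$, $\xi_k = \hat{\Xi}_k$, and $z_k = \theta_k - \xi_k$, so that $x_{k+1} = \theta_kx_k + w_k$. With $\sigma_k = x_k^2/N_k$ and $g_k = x_kx_{k+1}/N_k$, the tuner becomes
\begin{align}
    \theta_{k+1} - \theta_k &= -\beta z_k - \gamma\beta(1 - \beta)g_k, \label{eqn:scalar1} \\
    \xi_{k+1} - \xi_k &= -\gamma g_k - \gamma\sigma_k(\theta_{k+1} - \theta_k). \label{eqn:scalar2}
\end{align}
Let $\chi_k = |g_k| + \sigma_k|z_k|$. For a constant $C$ depending only on the gains,
\begin{equation} \label{eqn:scalar3}
    |\xi_{k+1} - \xi_k| + |z_{k+1} - (1 - \beta)z_k| \leq C\chi_k.
\end{equation}
Fix $\zeta > 0$ with $48C\zeta^2 \leq \mu$. The disturbance repeats a cycle of three phases. Constants in $O(\cdot)$ depend only on $\mu$, $\gamma$, and $\beta$.

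\emph{Rest.} Suppose that $w_k = 0$ from some time on. By Proposition \ref{pro:lyapunov}, $\xi_k$ and $z_k$ are bounded and $x_{k+1}^2/\max\{\mu, x_k^2\} \to 0$. Hence $x_k \to 0$. Then $\chi_k \to 0$, and \eqref{eqn:scalar3} gives $z_k \to 0$.

Choose an integer $M \geq 4$ that exceeds both the bound on $|\xi_k|$ and the values of $M$ used in earlier cycles. Choose $\epsilon > 0$ with $\epsilon \leq \min\{\zeta, \sqrt{\mu}, 2^{-M}\}$, small enough for the estimates below. End the phase once $|x_k| \leq \epsilon$ and $|z_k| \leq \epsilon^2$.

\emph{Drift.} Now choose $w_k$ so that the next states are $\epsilon, -\epsilon, \epsilon, \dots$. Then $|g_k|, \sigma_k \leq \epsilon^2/\mu$. Since $|1 - \beta| < 1$, \eqref{eqn:scalar3} gives $z_k = O(\epsilon^2)$ throughout the phase. The increments of $\theta_k$ and $\xi_k$ are therefore $O(\epsilon^2)$.

After the first step, $g_k = -\sigma_k = -\epsilon^2/\mu$, and \eqref{eqn:scalar2} becomes
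\begin{equation*}
    \xi_{k+1} - \xi_k = \frac{\gamma\epsilon^2}{\mu}\big(1 + O(\epsilon^2)\big).
\end{equation*}
End the phase at the first time $k_1$ with $\xi_{k_1} \geq M$. This takes $O(M/\epsilon^2)$ steps. For small $\epsilon$ we have $|\xi_k| \leq M + 1$ and $|z_k| \leq 1$ up to time $k_1$, so that $|w_k| \leq (M + 3)\epsilon$ during the phase.

\emph{Burst.} Set $w_k = 0$ from time $k_1$ on. Then $V_k \leq V_{k_1} \leq 4M^2$, so $|z_k| \leq 2M$ and $|\theta_k| \leq 4M$. Since $g_k = \sigma_k\theta_k$, we have $\chi_k \leq 6Mx_k^2/\mu$. Note that $|x_{k_1}| = \epsilon \leq \zeta$ and $\theta_{k_1} \geq M/2$.

Suppose that $|x_j| \leq \zeta$ and $\theta_j \geq M/2$ for $k_1 \leq j \leq k$. Then $|x_j|$ at least doubles at each of these steps, so $\sum_{j=k_1}^k x_j^2 \leq 2\zeta^2$. By \eqref{eqn:scalar3},
\begin{equation*}
    \theta_{k+1} \geq M - 1 - C\sum_{j=k_1}^k\chi_j \geq M - 1 - \frac{M}{4} \geq \frac{M}{2}.
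\end{equation*}
There is thus a first $k > k_1$ with $|x_k| > \zeta$, and at that time $\theta_k \geq M/2$. Hence $|x_{k+1}| \geq \zeta M/2$. The next rest phase then begins.

Since $M \to \infty$ along the cycles, the state is unbounded. For fixed $t > 2$, a cycle contributes at most a constant times $M(M+3)^t2^{-(t-2)M}$ to $\sum_k|w_k|^t$. These contributions are summable.

\subsection{Proof of Proposition \ref{pro:prediction}} \label{app:prediction}

We drop the index $k$ and write $\hat{y}^i = \hat{\Theta}^i\phi$. By \eqref{eqn:excess},
\begin{equation} \label{eqn:box}
    |\hat{y}^i - y| \leq \delta^i + |d^i| \leq b^i + F^i.
\end{equation}
We show by induction that
\begin{equation} \label{eqn:nested}
    |c^i - y| \leq b^i + F^i.
\end{equation}
For $i = 0$ this is \eqref{eqn:box}. For $i \geq 1$, consider one coordinate, and use the same symbols for it. If the saturation is inactive, then $c^i = \hat{y}^i$ and \eqref{eqn:box} applies.

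If the upper limit is active, then $c^i = c^{i-1} + b^{i-1} - b^i < \hat{y}^i$. The induction hypothesis and \eqref{eqn:box} give, respectively,
\begin{align*}
    y &\leq c^{i-1} + b^{i-1} + F^{i-1} \leq c^i + b^i + F^i, \\
    y &\geq \hat{y}^i - b^i - F^i \geq c^i - b^i - F^i.
\end{align*}
The lower limit is symmetric, so \eqref{eqn:nested} holds.

The saturation limits after step $i$ telescope, which gives
\begin{equation*}
    |c^I - c^i| \leq b^i - b^I \leq b^i - \tau.
\end{equation*}
Adding this to \eqref{eqn:nested} proves \eqref{eqn:prediction}. Substituting \eqref{eqn:prediction} into the definition of $\bar{\tau}_k$ proves \eqref{eqn:level}.

\subsection{Proof of Proposition \ref{pro:tube}} \label{app:tube}

Initially $s_0 = 0 \in \tau_0\K$. Suppose that $s_k \in \tau_k\K$. The set $\tau_kW + (\bar{\tau}_k - \tau_k)\Lambda W$ is a box. Its half-widths are $2\bar{\tau}_k - \tau_k$ in the first $m$ coordinates and $\bar{\tau}_k$ in the others. By the definition of $\bar{\tau}_k$, it contains $(\varepsilon_{k+1}, w_k'')$.

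Hence there are $\omega_1, \omega_2 \in W$ with
\begin{equation*}
    \bar{s}_k = (A_ms_k + Bv_k + \tau_kD\omega_1) + (\bar{\tau}_k - \tau_k)D\Lambda\omega_2.
\end{equation*}
The first term lies in $\tau_k\K$ by \eqref{eqn:invariant}, and it is zero if $\tau_k = 0$. The second lies in $(\bar{\tau}_k - \tau_k)\K$ because $D\Lambda W \subset \K$. Convexity gives $\bar{s}_k \in \bar{\tau}_k\K$. Multiplying by $\lambda$ completes the induction.

Now let $z_k = e_k - s_k$. By \eqref{eqn:error}, $e_{k+1} = A_mz_k + \bar{s}_k$, and therefore
\begin{equation*}
    z_{k+1} = A_mz_k + (1 - \lambda)\bar{s}_k, \qquad z_0 = e_0.
\end{equation*}
Solving this recursion gives \eqref{eqn:tube}.

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

\emph{Step 1: the widest tuner.} We first show that the nondecreasing sequence $\eta_k$ is bounded. This is clear if $\eta_k < w_{\max}$ for all $k$. Otherwise $\eta_{k_0} \geq w_{\max}$ for some $k_0$, and \eqref{eqn:disturbance} gives $|w_k| \leq \delta_k^0$ for all $k \geq k_0$. Proposition \ref{pro:lyapunov} then yields $\eta_k \leq \eta_{k_0} + V_{k_0}^0/\kappa_1$.

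In both cases $\eta_k$ has a finite limit $\eta_\infty$, so $\|d_k^0\|^2/N_k \to 0$. By Assumption \ref{asn:plant},
\begin{equation} \label{eqn:small}
    |d_k^0| = o(1 + X_k).
\end{equation}

\emph{Step 2: boundedness.} Let $M_k = \max\{\eta_\infty, w_{\max}\} + X_k/G$. This sequence is nondecreasing and dominates both $\delta_k^0$ and $|w_k|$. Put $R_k = \max\{\bar{\tau}_k - M_k, 0\}$ and $R_{-1} = 0$. Inequality \eqref{eqn:level} with $i = 0$ gives $R_k \leq \lambda R_{k-1} + \frac12|d_k^0|$. Hence
\begin{equation} \label{eqn:levelbound}
    \max_{j \leq k}\bar{\tau}_j \leq M_k + \frac{\max_{j \leq k}|d_j^0|}{2(1 - \lambda)}.
\end{equation}
By Proposition \ref{pro:tube} and \eqref{eqn:design},
\begin{equation} \label{eqn:errorbound}
    \|e_{k+1}\| \leq \|A_m^{k+1}e_0\| + \rho G\max_{j \leq k}\bar{\tau}_j.
\end{equation}

Suppose that $X_k \to \infty$. Then \eqref{eqn:small} implies $\max_{j \leq k}|d_j^0| = o(X_k)$. Since $x_{mk}$ is bounded, \eqref{eqn:levelbound} and \eqref{eqn:errorbound} give
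\begin{equation*}
    \|x_{p(k+1)}\| \leq (\rho + o(1))X_k.
\end{equation*}
As $\rho < 1$, it follows that $X_{k+1} = X_k$ for all large $k$, a contradiction.

Thus $x_{pk}$ is bounded, and so are $\phi_k$, $N_k$, $w_k$, $y_k$, and $\bar{\tau}_k$. Since $|\varepsilon_{k+1}| \leq 2\bar{\tau}_k$ and $\pi$ is bounded, $c_k$, $v_k$, and $u_k$ are bounded too. This proves part 1. It also shows that $d_k^0 \to 0$ and that $\delta_k^0$ increases to a limit $\delta \in [1, \infty)$.

\emph{Step 3: the gain.} Let $\bar{w} = \limsup|w_k|$ and $T = \limsup\bar{\tau}_k$. Both are finite. Call an index $i$ \emph{reliable} if $i = 0$ or $\rho^i\delta > \bar{w}$.

If $i \geq 1$ is reliable, then for all large $k$ tuner $i$ is running and $\delta_k^i \geq |w_k|$. Proposition \ref{pro:lyapunov} and the boundedness of $N_k$ give $d_k^i \to 0$. The reliable indices form an initial segment, so $F_k^i \to 0$ for each reliable $i$.

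Taking upper limits in \eqref{eqn:level}, we find $T \leq \max\{\lambda T, \rho^i\delta, \bar{w}\}$. Since $\lambda < 1$,
\begin{equation} \label{eqn:T}
    T \leq \max\{\rho^i\delta, \bar{w}\} \quad \text{for every reliable } i.
\end{equation}
If $\bar{w} = 0$, all indices are reliable and $T = 0$. If $\bar{w} > 0$, the largest reliable index satisfies $\rho^{i+1}\delta \leq \bar{w}$. In both cases $T \leq \bar{w}/\rho$.

The sequence $\|A_m^j\|$ is summable and $\bar{\tau}_k$ is bounded. Proposition \ref{pro:tube} therefore gives
\begin{equation*}
    \limsup_{k \to \infty}\|e_k\| \leq HT \leq G\bar{w},
\end{equation*}
which is part 2. Restricting \eqref{eqn:T} to $i \leq I$ gives the bound in Remark \ref{rem:size}.

\emph{Step 4: summability.} Let $t > 2$ and $w \in \ell^t$. Below, $C$ denotes constants that do not depend on $k$, $i$, or $l$. Let $J_l$ be the sum of $\|d_k^l\|^2$ over the times at which tuner $l$ is running. All tuners start from the same value of $V$. Also $\delta_k^l \geq \rho^l$ and $\mu \leq N_k \leq C$. Summing \eqref{eqn:increment} therefore gives
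\begin{equation} \label{eqn:J}
    J_l \leq C\Big(1 + \sum_{k \,:\, |w_k| > \rho^l}|w_k|^2\Big).
\end{equation}

Put $\nu_k = \min_{i \leq I_k}(\rho^i\delta + F_k^i)$. Let $i(k)$ be the first $i \leq I_k$ with $F_k^i > \rho^i$, if there is one. If there is none, then $\nu_k \leq (\delta + 1)\rho^{I_k} \leq C(k+1)^{-1/2}$. Such times contribute a finite amount to $\sum_k\nu_k^t$.

If $i(k)$ exists, then $\nu_k \leq C\rho^{i(k)}$. For $i(k) \geq 1$ this follows by taking $i = i(k) - 1$ in the minimum, and for $i(k) = 0$ it follows because $d_k^0$ is bounded. The number of times with $i(k) = i$ is at most $\rho^{-2i}\sum_{l \leq i}J_l$. By \eqref{eqn:J}, the total contribution of these times is at most
\begin{align*}
    &C\sum_{i \geq 0}\rho^{(t-2)i}\sum_{l \leq i}J_l \leq C\sum_{l \geq 0}\rho^{(t-2)l}J_l \\
    &\qquad \leq C\Big(1 + \sum_k|w_k|^2\sum_{l \,:\, \rho^l < |w_k|}\rho^{(t-2)l}\Big) \\
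    &\qquad \leq C\Big(1 + \sum_k|w_k|^t\Big).
\end{align*}
Hence $\nu \in \ell^t$. By \eqref{eqn:level}, $\bar{\tau}_k \leq \lambda\bar{\tau}_{k-1} + |w_k| + \nu_k$ for $k \geq 1$, so $\bar{\tau} \in \ell^t$. Proposition \ref{pro:tube} now gives $e \in \ell^t$, which is part 3.

\subsection{Proof of Theorem \ref{thm:lower}} \label{app:lower}

Fix $G' \in (G, G_*)$ and let $\mathcal{O} = \mathcal{O}_{G'}$. By Lemma \ref{lem:game}, there is $\omega = (\omega', \omega'')$ with $|\omega| < 1$ and $D\Lambda\omega \in \mathcal{O}$. Choose a constant reference $r$ whose equilibrium $x_* = (I_n - A_m)^{-1}Br$ satisfies
\begin{equation} \label{eqn:equilibrium}
    \|x_*\| \geq 1, \qquad |\omega|\big(1 + G'/\|x_*\|\big) \leq 1,
\end{equation}
and set $x_{m0} = x_*$. For the plant in the theorem, $e_k$ obeys \eqref{eqn:game} with $v_k = u_k - r$. The controller is deterministic, so a rule that selects $w_k$ after $u_k$ defines one fixed disturbance sequence.

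\emph{Part 1.} Let $h(x) = x_*^\top x/\|x_*\|^2$. The disturbance has two modes, and starts in the first.

In the \emph{waiting} mode, it tests at each time whether the choice $w_k = \omega$ would give $e_{k+1} \in \mathcal{O}$. If not, it applies
\begin{equation*}
    w_k = \big(-\sat_1(\omega'h(x_{pk})),\ 0\big).
\end{equation*}
If so, it applies $w_k = \omega$ and enters the \emph{attacking} mode. There it follows part 1 of Lemma \ref{lem:game} until the error norm exceeds $G'$, and then it resumes waiting. In both modes $|w_k| \leq 1$.

Suppose that $\limsup\|e_k\| \leq G$. Then $\|e_k\| \leq G'$ for all large $k$. There are consequently only finitely many attacks, and the test fails at all large times. By \eqref{eqn:equilibrium}, the saturation is inactive at all large times as well. The sequence
\begin{equation*}
    \tilde{w}_k = w_k + \big(\omega'h(x_{pk}),\ 0\big)
\end{equation*}
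therefore has finitely many nonzero terms.

Now consider the plant with $A_p = A_m - B\omega'x_*^\top/\|x_*\|^2$ and all $a_i = 0$. It satisfies Assumption \ref{asn:matching}. Under the disturbance $\tilde{w}_k$ it produces the same states and inputs as the original plant, by induction on $k$. Since the controller recovers, $e_k \to 0$.

It follows that $h(x_{pk}) \to 1$ and $w_k \to (-\omega', 0)$. The point examined by the test then satisfies
\begin{equation*}
    e_{k+1} + D(\omega - w_k) \to D\Lambda\omega \in \mathcal{O}.
\end{equation*}
Since $\mathcal{O}$ is open, the test succeeds at all large times. This contradiction proves part 1.

\emph{Part 2.} Choose $x_{p0}$ with $(G'/G - 1)\|x_{p0}\| \geq 2\|x_*\|$, and let $X_k = \max_{j \leq k}\|x_{pj}\|$. The disturbance acts in rounds. For a round that begins at time $k_0$, put $\alpha = X_{k_0}/G$.

While waiting, the disturbance tests whether $w_k = \alpha\omega$ would give $e_{k+1} \in \alpha\mathcal{O}$. If not, it applies $w_k = (-\alpha\omega'f_1(x_{pk}), 0)$. If so, it applies $w_k = \alpha\omega$ and then follows part 1 of Lemma \ref{lem:game}, scaled by $\alpha$. The round ends when the error norm exceeds $\alpha G'$. Throughout the round, $|w_k| \leq \alpha \leq X_k/G$, as required.

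Suppose that the waiting never ended. The trajectory would then also be that of the plant with $A_p = A_m$, $a_1 = -\alpha\omega'$, and all other $a_i = 0$, under a disturbance that vanishes from time $k_0$ on. Recovery would give $e_k \to 0$ and $f_1(x_{pk}) \to f_1(x_*) = 1$. As in part 1, the tested point would converge to $\alpha D\Lambda\omega \in \alpha\mathcal{O}$, a contradiction.

Every round therefore ends, and at its end
\begin{equation*}
    X_k \geq \frac{G'}{G}X_{k_0} - \|x_*\| \geq X_{k_0} + \|x_*\|.
\end{equation*}
Hence the state is unbounded.

\subsection{Proof of Proposition \ref{pro:examples}} \label{app:examples}

If $m = n$, then $D = B$ and $\Lambda = 2I_n$. Both $BW$ and $2BW$ are invariant with $\pi(s) = -B^{-1}A_ms$. They are the smallest sets admitted in \eqref{eqn:G0} and \eqref{eqn:Gstar}, respectively. This proves the first claim.

In the companion case, choose $K_e$ to cancel the last row of $A_m$, so that $A_e$ is the shift matrix. The cube $[-1,1]^n$ is then invariant and contains $BW$, which gives $G_0 \leq \sqrt{n}$. Each set $S_i$ in \eqref{eqn:linear} is a box with at most one half-width equal to $2$ and all others at most $1$. Hence $G_* \leq \sqrt{n+3}$.

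Conversely, let an invariant set contain $aB$, where $a \in \{1, 2\}$. Start \eqref{eqn:game} at this point and apply $v_k = \pi(e_k)$. At each step choose $w_k = \pm1$ so that the new last coordinate has modulus at least $1$. The trajectory remains in the set. After $n - 1$ steps, its first coordinate equals $a$ and all other coordinates have modulus at least $1$. The radius of the set is therefore at least $\sqrt{a^2 + n - 1}$. Taking $a = 1$ and $a = 2$ completes the proof.

\end{document}
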